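# Seeding from Centrality Scores: A Tight $n^{1/4}$ Barrier for Bayesian Centralities on Live-Edge Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much influence can be lost when $k$ seeds in an $n$-node network are chosen from influence-based centrality scores alone, by an arbitrary randomized rule.

On live-edge instances, which are mixtures of deterministic networks, every measure satisfying Chen and Teng's Anonymity and Bayesian Influence axioms loses a factor $\Omega(\min\{k,(n/k)^{1/3}\})$. This is tight for all $n$ and $k$. Without Anonymity, and with $D$ exact real numbers in place of $n$ scores, the loss at the worst budget is still $\Omega(n^{1/4}/\log^2(nD))$. When only the ranking of the nodes is used, an ordinal unanimity axiom alone forces a loss of $\Omega(n^{1/4}/\log^2 n)$. These bounds extend to the triggering model for measures that depend only on influence spread. A similar bound holds there for bounded Bayesian measures known to finite precision.

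Conversely, one budget-independent measure, halfway between single-node-influence centrality and Shapley centrality, loses at most $8n^{1/4}$ on every instance with monotone submodular spread. Each of the two endpoints loses $\Omega(\sqrt n)$ at some budget. For a fixed number $\rho$ of adaptive, deterministically chosen rounds of polynomially many Bayesian scores, the optimal worst-case loss on submodular instances is $n^{1/(2\rho+2)}$, up to a logarithmic factor.

## 1. Introduction

A centrality measure compresses a network into one number per node. The compression is useful to the extent that decisions can be made from those numbers. In social influence, the standard decision is the one formulated by Kempe, Kleinberg, and Tardos [12]: choose $k$ seeds that activate as many nodes as possible in expectation.

Chen and Teng [7] developed an axiomatic theory of centrality for influence models. They characterized *single-node-influence (SNI) centrality*, which evaluates a node in isolation, and *Shapley centrality*, which evaluates its marginal contribution to groups. Both satisfy their *Bayesian Influence* axiom: the centrality of a mixture of models is the corresponding average of centralities. They evaluated the two measures on large networks by using them to choose seeds. They also asked whether a measure between the two would be better balanced, and noted, citing Arrow [1], that a dimension reduction with prescribed properties need not exist.

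In this paper, we ask *how good a guide to seed selection any measure in this framework can be*. We allow an arbitrary rule for turning scores into seeds, with no limit on computation. The *price* of a measure is the worst-case approximation ratio of its best rule. It therefore reflects only the information that the scores discard.

Section 3 gives impossibility theorems on live-edge instances. Anonymous Bayesian measures have price $\Omega(n^{1/4})$ at the worst budget. Our main theorem shows that, up to logarithmic factors, this is caused by the Bayesian axiom alone. It does not help to use node labels, to score polynomially many groups, or to use statistics of the cascade other than its expected size.

For rankings, the theorem has a purely ordinal form. Suppose that $u$ is ranked above $v$ in a mixture whenever it is ranked above $v$ in every component, for both strict and weak comparisons. Then the ranking has price $\Omega(n^{1/4}/\log^2n)$ at some budget.

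Section 4 shows that these bounds are attained. In terms of a random reverse reachable set $R$, SNI centrality credits each member of $R$ with $1$, and Shapley centrality credits it with $1/|R|$. Our *square-root centrality* uses a truncated form of $1/\sqrt{|R|}$. On submodular instances its price is at most $8n^{1/4}$ for every budget. For worst-case seed selection, this answers Chen and Teng's question: an intermediate measure is polynomially better than either endpoint, and no anonymous Bayesian measure improves on its worst-budget price by more than a constant factor. We also determine the benefit of recomputing scores over several rounds.

The proofs of the theorems are in the appendix.

### 1.1 Related Work

It is well known that individually central nodes can form a poor group [5, 12]. That observation concerns taking the top $k$ nodes, whereas our lower bounds apply to every use of the scores. Shapley values were proposed for seed selection in [15]. The framework of [7] was extended to further centralities in [8], and group Shapley centrality was studied in [4]. Semivalues are due to Dubey, Neyman, and Weber [9], and semivalues that favor small coalitions are used in data valuation [13].

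Given the network itself, a $(1-1/e-\varepsilon)$-approximation can be found in nearly linear time in the independent cascade model [6, 18, 21]. Our question concerns what remains possible once the network has been replaced by scores.

The closest work is that of Balkanski, Rubinstein, and Singer [2] on optimizing a set function from sampled values. The exponent $1/4$ first appears there. For general monotone submodular functions they prove nearly matching bounds, using marginal contributions to random sets. For coverage functions, their lower bound has exponent about $1/5$. We use their division of elements into good, bad, and masking roles. Sampling lower bounds do not apply directly to centralities, since one exact Bayesian score can combine all $2^n$ seed sets with unbounded coefficients. Theorem 2 handles such scores and reaches exponent $1/4$ on coverage instances. Theorem 4 attains that exponent with one budget-independent number per node.

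Balkanski and Singer [3] proved a lower bound with exponent $1/(2\rho+2)$ for $\rho$ rounds of value queries. Theorem 5(b) adapts their layered functions to exact Bayesian scores. Theorem 5(a) sharpens their down-sampling method to reach the same exponent.

Our use of extremal polynomials follows approximate inclusion–exclusion [14]. The passage from low-degree tests to arbitrary tests follows the spectral methods of Razborov [17] and Sherstov [19]. Our ordinal axiom is a pairwise version of consistency in social choice [20].

## 2. Influence, Centrality, and Seed Selection

### 2.1 Influence Models

Let $V$ be a set of $n\ge2$ nodes. An *influence instance* $\mathcal I$ specifies, for each seed set $S$, a distribution $P_{\mathcal I}(S,\cdot)$ of the final active set. This set contains $S$, and is empty if $S$ is empty. The *spread* $\sigma(S)$ is its expected size. For a budget $1\le k\le n$, let $\mathrm{OPT}_k=\max_{|S|\le k}\sigma(S)$.

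We place all instances on the complete directed graph, with unused edges carrying no influence. The *mixture* $\sum_i\lambda_i\mathcal I_i$ is the instance with profile $\sum_i\lambda_iP_{\mathcal I_i}$, where the $\lambda_i$ are positive and sum to $1$.

We use four classes of instances, each contained in the next.

- In a *deterministic* instance, $S$ activates the nodes reachable from it in a fixed graph.
- In a *triggering* instance [12], each node independently draws a random set of in-neighbors, and $S$ activates the nodes reachable from it in the resulting graph.
- A *live-edge* instance is a mixture of deterministic instances.
- A *submodular* instance is one whose spread is monotone and submodular.

### 2.2 The Centrality Spectrum

A *centrality measure* $\psi$ assigns a vector in $\mathbb R^V$ to each instance. For $U\subseteq V$, let $X_U(p)$ contain each node of $U$ independently with probability $p$. For $u\in U$, define

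$$g_u^U(p)=\mathbb E\big[\sigma(X_U(p)\cup\{u\})-\sigma(X_U(p)\setminus\{u\})\big].$$

We call $g_u=g_u^V$ the *marginal curve* of $u$. The *centrality spectrum* consists of the measures $\psi_u=\int g_u\,d\xi$, where $\xi$ is a finite measure on $[0,1]$ that may depend on $n$. SNI centrality is $g_u(0)$. By Owen's formula [16], Shapley centrality is $\int_0^1g_u(p)\,dp$.

In a live-edge instance, let $R$ be the set of nodes that can reach a uniformly random node in the random graph. This is a *reverse reachable set* [6]. Since $\sigma(S)=n\Pr(R\cap S\ne\emptyset)$,

$$g_u(p)=n\,\mathbb E\big[\mathbb I\{u\in R\}(1-p)^{|R|-1}\big].\tag{1}$$

### 2.3 The Price of a Measure

A *summary* is any deterministic function $\Psi$ of the instance, such as a centrality measure or the ranking it induces. A *selection rule* maps $\Psi(\mathcal I)$ and $k$ to a random set $S$ of at most $k$ nodes.

**Definition 1 (Price).** The price of $\Psi$ at budget $k$ on a class $\mathcal C$ of instances is

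$$\inf_{\text{rules}}\ \sup_{\mathcal I\in\mathcal C}\ \frac{\mathrm{OPT}_k}{\mathbb E[\sigma(S)]}.$$

All our lower bounds use the following observation.

**Fact 1.** Suppose that a finite family of instances has a common summary and that $\mathrm{OPT}_k\ge X$ in each. If every set of at most $k$ nodes has average spread at most $Y$ over the family, then the price is at least $X/Y$.

Indeed, a rule has the same output distribution on the whole family, so its expected spread is at most $Y$ on some member.

For example, SNI and Shapley centrality each have price $\Omega(\sqrt n)$ at some budget, already on deterministic instances.

- For SNI, let $k=\lfloor\sqrt n/2\rfloor$. Take $k$ nodes with $k$ private followers each, and $k^2$ nodes that share $k$ other followers. Leave the remaining nodes isolated. The $k+k^2$ leaders have equal scores. Over all relabelings of the leaders, Fact 1 applies with $X=k^2$ and $Y=3k$.
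- For Shapley centrality, let $k=1$. Take a directed cycle on $\lfloor\sqrt n\rfloor$ nodes and leave the rest isolated. Every score is $1$. Over all relabelings, Fact 1 applies with $X=\lfloor\sqrt n\rfloor$ and $Y=2$.

## 3. Axiomatic Limits

### 3.1 Axioms

The first two axioms are from [7]. We state the second for summaries with values in $\mathbb R^D$, and call $D$ the *dimension*.

**Axiom 1 (Anonymity).** For every permutation $\pi$ of $V$ and every $u\in V$, $\psi_{\pi(u)}(\pi\mathcal I)=\psi_u(\mathcal I)$.

**Axiom 2 (Bayesian Influence).** $\Psi(\sum_i\lambda_i\mathcal I_i)=\sum_i\lambda_i\Psi(\mathcal I_i)$.

The third axiom says that a comparison which holds in every scenario also holds when the scenario is uncertain.

**Axiom 3 (Unanimity).** If $\psi_u\ge\psi_v$ in every component of a mixture, then $\psi_u\ge\psi_v$ in the mixture. The same holds with $>$ in place of $\ge$.

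Every measure in the spectrum satisfies Axioms 1 and 2. For centrality measures, Axiom 2 implies Axiom 3. Axiom 3 also survives any strictly increasing rescaling of the scores, even one that depends on the instance. It thus covers normalized SNI centrality, which is not Bayesian.

### 3.2 Anonymous Measures

**Theorem 1 (Price of Anonymous Measures).** Every centrality measure satisfying Anonymity and Unanimity has price at least

$$\tfrac1{54}\min\{k,(n/k)^{1/3}\}$$

at budget $k$ on live-edge instances. The same bound holds on deterministic instances for the summary $(g_u)_{u\in V}$, and hence for every measure in the spectrum.

The bound peaks at order $n^{1/4}$, when $k\approx n^{1/4}$. The proof mixes good nodes, whose influence does not overlap, with decoys, whose influence does. Filler nodes make a good node appear to share its influence as widely as a decoy does.

### 3.3 Arbitrary Bayesian Summaries and Rankings

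Scores for pairs of nodes would expose the decoys in that construction. Our main theorem shows that richer summaries nevertheless gain very little. Write

$$\Lambda(n,k,t)=\min\left\{\frac k{t^4},\ \Big(\frac n{kt^4}\Big)^{1/3}\right\}.$$

Throughout, $c$ denotes a sufficiently small positive absolute constant.

**Theorem 2 (Price of Bayesian Summaries and Unanimous Rankings).** On live-edge instances, at every budget $k$:

(a) Every Bayesian summary of dimension $D$ has price at least $c\,\Lambda(n,k,\l\lceil\log_2(nD)\rceil)$.

(b) For every measure satisfying Unanimity, the induced ranking, including its ties, has price at least $c\,\Lambda(n,k,\lceil3\log_2n\rceil)$.

Taking $k\approx t^2n^{1/4}$ gives $\Omega(n^{1/4}/\log^2(nD))$ in (a) and $\Omega(n^{1/4}/\log^2n)$ in (b). In particular, a Bayesian summary with constant price at every budget must have dimension $2^{\Omega(n^{1/8})}$. No anonymity, boundedness, or limit on precision is assumed. The hard instances depend on the summary and may have exponentially many mixture components.

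The proof has three steps. First, we construct distributions of sets that have different good seeds but identical moments up to order $t$. Second, we embed them at random in a larger node set and pad every set to the same size. This reduces every higher-order difference to $2^{-t}$. Third, we cancel the remaining differences exactly by adding a small amount of probability mass. Part (b) follows because Unanimity makes each pairwise comparison the sign of an affine function, away from that function's zero set.

### 3.4 The Triggering Model

The live-edge instances above correlate the choices of different nodes. Either of two natural conditions removes the need for this.

**Theorem 3 (Price in the Triggering Model).**

(a) If the measure or summary depends on the instance only through $\sigma$, the bounds of Theorems 1 and 2 hold on triggering instances.

(b) Let $\Psi$ be a Bayesian summary mapping all influence instances into $[-1,1]^D$, and let $0<\varepsilon\le1$. Suppose that the selection rule receives $\Psi$ with an adversarial error of at most $\varepsilon$ in each coordinate. Then its worst-case ratio on triggering instances is at least $c\,\Lambda(n,k,\lceil\log_2(n^2D/\varepsilon)\rceil)$.

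## 4. Optimal Centralities

### 4.1 Square-Root Centrality

**Definition 2.** The *square-root centrality* of $u$ is

$$\psi_u^{\mathrm{SR}}=\int_{n^{-3/4}}^{n^{-1/4}}g_u(p)\,\frac{dp}{\sqrt p}.$$

This measure belongs to the spectrum. On live-edge instances, (1) gives

$$\psi_u^{\mathrm{SR}}=n\,\mathbb E[\mathbb I\{u\in R\}\,w(|R|)],\qquad w(r)=\int_{n^{-3/4}}^{n^{-1/4}}(1-p)^{r-1}\frac{dp}{\sqrt p}.$$

For $n\ge16$ and $n^{1/4}\le r\le n^{3/4}$, we have $w(r)=\Theta(r^{-1/2})$. Replacing $1/|R|$ by $w(|R|)$ in the estimator of [7] gives an unbiased estimator of this measure.

> **Rule POOL.** Let $U$ consist of the $\min\{n,\lfloor kn^{1/4}\rfloor\}$ highest-scoring nodes, with ties broken arbitrarily. With probability $1/2$, return a uniform $k$-subset of $U$. Otherwise, return a uniform $k$-subset of $V$.

**Theorem 4 (Price of Square-Root Centrality).** For every submodular instance and every budget $k$, POOL applied to $\psi^{\mathrm{SR}}$ returns a set $S$ with

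$$\mathbb E[\sigma(S)]\ge\frac{\mathrm{OPT}_k}{8n^{1/4}}.$$

The square root balances two effects. Up to the cutoffs, the optimal seeds must be evaluated at density about $k/n^{3/4}$, which gives them a score weight proportional to $\sqrt k$. A pool of $kn^{1/4}$ overlapping nodes can inflate its total score by a factor that is also proportional to $\sqrt k$. The budget cancels.

### 4.2 Recomputing Centralities

A *$\rho$-round procedure of dimension $D$* observes $\rho\ge1$ Bayesian summaries in sequence, each of dimension at most $D$. Each summary is chosen deterministically from $k$ and the earlier answers. The procedure then returns a random set of at most $k$ seeds.

**Theorem 5 (Rounds versus Price).** Let $\beta=(n/k)^{1/(2\rho+1)}$. On submodular instances:

(a) Some $\rho$-round procedure of dimension $n$ has ratio at most $\min\{k,3(\rho+1)\beta\}$. For $\rho=1$, it uses a measure in the spectrum, chosen according to $k$.

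(b) Every $\rho$-round procedure of dimension $D$ has worst-case ratio at least

$$\frac c\rho\min\left\{\frac k{\log_2(\rho nD)},\ \beta\right\}.$$

The case $\rho=1$ of (a) shows that Theorem 1 is tight, up to a constant, for every $n$ and $k$. For fixed $\rho$ and $n\le D\le n^{O(1)}$, the optimal ratio at the worst budget is $n^{1/(2\rho+2)}$, up to a logarithmic factor.

## 5. Conclusion and Future Work

On live-edge instances, the best worst-budget price of an anonymous Bayesian centrality is $\Theta(n^{1/4})$, and square-root centrality attains it. Polynomially many arbitrary Bayesian statistics can improve it by at most a factor $O(\log^2n)$. A ranking that supports a constant approximation at every budget, such as the greedy order, must therefore violate Unanimity.

These are worst-case statements about seed selection, and they do not assess other uses of centrality. Two questions remain open. First, Theorem 3 does not cover exact Bayesian measures that use more than the spread, and we do not know their best price on triggering or independent cascade instances. Second, Theorem 5(b) uses general submodular instances, so several rounds of pairwise scores might do better on live-edge instances.

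## Appendix A. Proofs on Axiomatic Limits

Split $V$ into *candidates* $C$ and an *audience* $A$. For $R\subseteq C$, let $\mathcal N_R$ be the deterministic instance whose edges are $R\times A$. For a distribution $\mu$ on subsets of $C$, let

$$\mathcal M(\mu)=\sum_R\mu(R)\,\mathcal N_R,\qquad f_\mu(S)=\Pr_{R\sim\mu}(R\cap S\ne\emptyset).$$

The spread of $\mathcal M(\mu)$ is

$$\sigma(S)=|S|+|A\setminus S|\,f_\mu(S).\tag{2}$$

### A.1 Proof of Theorem 1

Let $B=\lfloor\min\{k,(n/k)^{1/3}\}\rfloor$. Every price is at least $1$, so we may assume $B\ge8$. Put

$$q=\lfloor k/B\rfloor,\qquad r=B^2,\qquad m=\left\lfloor\frac n{2q(B+1)}\right\rfloor.$$

**Construction.** Take an audience of size $mq(B+1)$, which lies between $n/4$ and $n/2$. The candidates are of three types:

- a set $G$ of $qB$ *good* nodes, so that $k/2\le|G|\le k$;
- $q$ disjoint groups of $r$ *decoys*;
- *fillers*, which are all remaining nodes.

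There are at most $2Bk\le n/4$ good nodes and decoys. Hence there are at least $n/4\ge r$ fillers.

Form a list of $|A|$ sets, each of size $r$. List each decoy group $m$ times. For each good node, list $m$ sets consisting of that node and $r-1$ fillers. Assign the fillers cyclically, so that each is used at most $2r$ times. Every good node and every decoy belongs to exactly $m$ listed sets. Let $\mu$ be uniform on the list.

**The scores are tied.** Let $u,v$ be two nodes, each good or a decoy. If a listed set $R$ contains both or neither, Anonymity ties them in $\mathcal N_R$.

The remaining listed sets can be paired as $(R,R')$ with $u\in R\setminus R'$ and $v\in R'\setminus R$. Since $|R|=|R'|$, some permutation exchanges $R$ with $R'$, exchanges $u$ with $v$, and fixes $A$. Anonymity therefore ties $u$ and $v$ in $(\mathcal N_R+\mathcal N_{R'})/2$.

By Unanimity, $u$ and $v$ are tied in $\mathcal M(\mu)$. By Anonymity again, all relabelings of the good nodes and decoys give the same score vector.

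**The gap.** In each relabeling, $\mathrm{OPT}_k\ge X:=m|G|\ge n/8$. Under a uniform relabeling, each relabeled node is good with probability $1/(B+1)$. By (2), a fixed set of at most $k$ nodes has average spread at most

$$\frac{mk}{B+1}+mq+2rk+k\le\frac{2X}B+\frac XB+\frac{3n}B\le\frac{27X}B.$$

The four terms account for the good nodes, the decoys, the fillers, and the seeds themselves. Fact 1 gives price at least $B/27$, proving the first claim.

For the second claim, use the deterministic instance that gives each audience node a different entry of the list as its set of in-neighbors. The same bounds on spread hold. By (1), every good node and decoy has marginal curve $1+m(1-p)^r$. Relabeling these nodes therefore preserves all marginal curves. ∎

### A.2 Proof of Theorem 2

Fix an integer $t\ge1$ and let $B=\lfloor\Lambda(n,k,t)/6\rfloor$. By decreasing $c$, we may assume $B\ge4$. Put

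$$h=4t^4B,\qquad M=Bh,\qquad r=8M,\qquad q=\lfloor k/h\rfloor,\qquad N=|C|=\lfloor n/2\rfloor.$$

The definition of $B$ gives $h\le k$ and $216B^3kt^4\le n$. Consequently,

$$k/2\le qh\le k,\qquad 6kr\le n/B,\qquad r\le N/2,\qquad qM\le N.\tag{3}$$

Let $\Omega=[B]\times[h]$. We call $\{b\}\times[h]$ *block $b$*.

#### Matching Low-Order Moments

**Lemma 1 (Moment Matching).** There are distributions $\nu_1,\dots,\nu_B$ on subsets $Z\subseteq\Omega$ such that:

(a) $\nu_b$ is a mixture that, with weight $B/(B+1)$, is a uniform singleton from block $b$;

(b) for $|Y|\le t$, the probability $\Pr_{\nu_b}(Y\subseteq Z)$ does not depend on $b$.

*Proof.* Markov's polynomial inequality gives $|Q'(0)|\le2t^2\max_{[0,1]}|Q|$ for every real polynomial $Q$ of degree at most $t$. By separation in finite dimension, the functional $Q\mapsto Q'(0)/(2t^2)$ is a convex combination of functionals $Q\mapsto\pm Q(x)$ with $x\in[0,1]$. Thus there is a random pair $(x,s)\in[0,1]\times\{-1,1\}$ with

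$$\mathbb E[sx^j]=\frac{\mathbb I\{j=1\}}{2t^2}\qquad(0\le j\le t).\tag{4}$$

Take independent copies $(x_0,s_0),\dots,(x_B,s_B)$. Given these, switch on each block independently with probability $x_0$. If block $i$ is on, put each of its elements into $Z$ independently with probability $x_i$. Define

$$w_b=s_0s_b\,\mathbb I\{\text{block }b\text{ is on}\}.$$

Fix $Y$ with $|Y|\le t$. Let $y_i$ be the size of its intersection with block $i$, and let $J=\{i\ne b:y_i>0\}$. Then

$$\mathbb E[w_b\,\mathbb I\{Y\subseteq Z\}]=\mathbb E[s_0x_0^{1+|J|}]\ \mathbb E[s_bx_b^{y_b}]\prod_{i\in J}\mathbb E[x_i^{y_i}].$$

By (4), the second factor vanishes unless $y_b=1$. In that case $1+|J|\le t$, and the first factor vanishes unless $J=\emptyset$. The expectation is therefore $1/(4t^4)$ when $Y$ is a singleton in block $b$, and $0$ otherwise.

In particular, $\mathbb E[w_b]=0$, so $1-w_b$ is a probability density. Let $\tilde\nu_b$ be the law of $Z$ after reweighting by this density. Define $\nu_b$ by mixing $\tilde\nu_b$, with weight $1/(B+1)$, and a uniform singleton from block $b$, with weight $B/(B+1)$.

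Since $B/h=1/(4t^4)$, the singleton contribution cancels the effect of the reweighting. For every nonempty $Y$ with $|Y|\le t$,

$$\Pr_{\nu_b}(Y\subseteq Z)=\frac{\Pr(Y\subseteq Z)}{B+1},$$

where the right side refers to the original law of $Z$. ∎

#### The Hard Family

Let $\iota_1,\dots,\iota_q:\Omega\to C$ be injections with disjoint images. We call this tuple a *placement*. Define a distribution $\mu_b$ as follows. Choose $i\in[q]$ uniformly, draw $Z\sim\nu_b$, and pad $\iota_i(Z)$ to size $r$ with a uniform subset of $C\setminus\iota_i(\Omega)$.

**Lemma 2 (Spread Gap).** Fix any placement. Suppose that $\mu_b'$ is within total variation distance $1/B$ of $\mu_b$ for each $b$. Then $\mathrm{OPT}_k\ge n/4$ in every $\mathcal M(\mu_b')$. Moreover, every set of at most $k$ nodes has average spread at most $6n/B$ over these $B$ instances.

*Proof.* Let $G_b$ be the union of the $q$ images of block $b$. These sets are disjoint and have size $qh\le k$. Lemma 1(a) gives $f_{\mu_b'}(G_b)\ge1-2/B\ge1/2$, which proves the first claim.

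Now let $|S|\le k$. By (3), the padding meets $S$ with probability at most $kr/(N-M)\le6kr/n\le1/B$. The component $\tilde\nu_b$ has weight at most $1/B$, and passing to $\mu_b'$ adds at most $1/B$. Hence

$$f_{\mu_b'}(S)\le\frac3B+\frac{|S\cap G_b|}{qh}.$$

The average over $b$ is at most $5/B$. Apply (2) and $k\le n/B$. ∎

#### From Moments to Arbitrary Statistics

Give the real functions on $\binom Cr$ the inner product defined by the uniform distribution. We use the following standard decomposition; see [10].

**Fact 2.** For $r\le N/2$, this space is an orthogonal direct sum $\mathcal H_0\oplus\dots\oplus\mathcal H_r$. Here $\mathcal H_j$ is spanned by the functions

$$\chi(R)=\prod_{i=1}^j\big(\mathbb I\{u_i\in R\}-\mathbb I\{v_i\in R\}\big),\tag{5}$$

where $u_1,v_1,\dots,u_j,v_j$ are distinct. Every linear operator that commutes with all permutations of $C$ acts as a scalar on each $\mathcal H_j$.

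Write $\mu(\phi)=\mathbb E_{R\sim\mu}[\phi(R)]$.

**Lemma 3 (Random Placement).** For every $\phi:\binom Cr\to\mathbb R$ and every $b$, a uniformly random placement satisfies

$$\mathbb E\big[(\mu_b(\phi)-\mu_1(\phi))^2\big]\le4^{-t}\|\phi\|^2.$$

*Proof.* For $Z\subseteq\Omega$ and an injection $\iota:\Omega\to C$, let $T_Z\phi(\iota)$ be the average of $\phi$ over the $r$-sets $R$ with $R\cap\iota(\Omega)=\iota(Z)$. Define

$$T=\sum_Z(\nu_b(Z)-\nu_1(Z))\,T_Z.$$

The difference in the lemma is the average of $T\phi(\iota_i)$ over $i\in[q]$. Each $\iota_i$ is a uniform injection. By Jensen's inequality, it suffices to prove $\|T\phi\|\le2^{-t}\|\phi\|$, where the left norm is taken over uniform injections.

*Low degrees.* Consider $\phi(R)=\mathbb I\{Y\subseteq R\}$ with $|Y|\le t$, and put $y=|Y\setminus\iota(\Omega)|$. Then

$$T_Z\phi(\iota)=\mathbb I\{\iota^{-1}(Y)\subseteq Z\}\prod_{i=0}^{y-1}\frac{r-|Z|-i}{N-M-i}.$$

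This is a polynomial of degree at most $t$ in the membership indicators of $Z$. Lemma 1(b) gives $T\phi=0$. Hence $T$ vanishes on $\mathcal H_j$ for $j\le t$.

*High degrees.* Fix $Z$, and choose a uniform pair $(\iota,R)$ with $R\cap\iota(\Omega)=\iota(Z)$. Both marginals are uniform. The operator $K=T_Z^*T_Z$ is given by

$$K\phi(R)=\mathbb E[T_Z\phi(\iota)\mid R].$$

It commutes with permutations, so it acts on $\mathcal H_j$ as a scalar $\theta_j$.

Take $\chi$ as in (5), and an $r$-set $R$ containing every $u_i$ and no $v_i$. Then $\theta_j=K\chi(R)$. We always have $|T_Z\chi(\iota)|\le1$. If $\iota(\Omega)$ misses both nodes of some pair, exchanging those nodes shows that $T_Z\chi(\iota)=0$. Thus $|\theta_j|$ is at most the probability, given $R$, that $\iota(\Omega)$ meets all $j$ pairs.

Given $R$, the image consists of a uniform $|Z|$-subset of $R$ and an independent uniform $(M-|Z|)$-subset of $C\setminus R$. Since $N-r\ge r$, it contains any $j$ specified nodes with probability at most $(M/r)^j$. A union bound gives

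$$|\theta_j|\le(2M/r)^j=4^{-j}.$$

Therefore $T_Z$ has norm at most $2^{-t-1}$ on $\bigoplus_{j>t}\mathcal H_j$. The lemma follows from $\sum_Z|\nu_b(Z)-\nu_1(Z)|\le2$. ∎

#### Making the Statistics Exactly Equal

**Lemma 4 (Equalization).** Given $D$ functions on $\binom Cr$, suppose that $2^t\ge nD$. There are a placement and distributions $\mu_b'$ on $\binom Cr$, each within total variation distance $1/(2B)$ of $\mu_b$, under which the expectations of all $D$ functions do not depend on $b$.

*Proof.* Subtract from each function its uniform mean. Let $\phi_1,\dots,\phi_d$, with $d\le D$, be an orthonormal basis of the resulting span. Put $e_{bi}=\mu_b(\phi_i)-\mu_1(\phi_i)$. By Lemma 3, some placement satisfies

$$\sum_{b,i}e_{bi}^2\le BD\,4^{-t}.$$

Define $\delta_b=\sum_ie_{bi}\phi_i$ and $H=\sum_b|\delta_b|$. Let $\upsilon$ be the uniform distribution, and put $\eta=\upsilon(H)$. By Cauchy–Schwarz,

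$$\eta\le\sum_b\|\delta_b\|\le B\sqrt D\,2^{-t}\le\frac Bn\le\frac1{2B}.$$

Now set

$$\mu_b'(R)=\frac{\mu_b(R)+(H(R)-\delta_b(R))\,\upsilon(R)}{1+\eta}.$$

This is a probability distribution, because $H\ge\delta_b$ and $\upsilon(\delta_b)=0$. Its distance from $\mu_b$ is at most $\eta$. Finally,

$$\mu_b'(\phi_i)=\frac{\mu_1(\phi_i)+\upsilon(H\phi_i)}{1+\eta},$$

which does not depend on $b$. ∎

*Proof of Theorem 2(a).* By Axiom 2, $\Psi(\mathcal M(\mu))=\mathbb E_{R\sim\mu}[\Psi(\mathcal N_R)]$. Apply Lemma 4 to the coordinates of $R\mapsto\Psi(\mathcal N_R)$. The resulting instances have identical summaries. Lemma 2 and Fact 1 give price at least $B/24$. ∎

*Proof of Theorem 2(b).* Let $\Sigma$ be the simplex of distributions on $\binom Cr$. For each ordered pair $(u,v)$, Unanimity says that

$$\{\mu\in\Sigma:\psi_u(\mathcal M(\mu))>\psi_v(\mathcal M(\mu))\}$$

and its complement in $\Sigma$ are convex. If either is empty, the comparison is constant. Otherwise, separate them within the affine hull of $\Sigma$ by a nonconstant affine function $\ell_{uv}$. Wherever $\ell_{uv}$ is nonzero, its sign determines the comparison.

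Each $\ell_{uv}(\mu)$ is the expectation under $\mu$ of a function on $\binom Cr$. Apply Lemma 4 with $D=n^2$ to these functions. Choose $\zeta\in\Sigma$ outside the zero sets of all the $\ell_{uv}$, and replace each $\mu_b'$ by $(1-\lambda)\mu_b'+\lambda\zeta$.

For all but finitely many $\lambda\in(0,1/(2B))$, every $\ell_{uv}$ then has a common nonzero value on the $B$ distributions. The corresponding instances have identical rankings. Lemma 2 and Fact 1 complete the proof. ∎

### A.3 Proof of Theorem 3

Let $\mathcal T(\mu)$ be the triggering instance in which candidates have no in-neighbors and each audience node draws its in-neighbors independently from $\mu$. Its spread is also given by (2). Replacing $\mathcal M(\mu)$ by $\mathcal T(\mu)$ in the hard families proves (a).

For (b), observe that the set of all instances is a product of simplices, one for each seed set. Each coordinate of $\Psi$ is affine, so it has the form

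$$\Psi_i(\mathcal I)=\sum_{S,T}\gamma_i(S,T)\,P_{\mathcal I}(S,T).$$

Let $\omega_i(S)$ be the difference between the largest and smallest values of $\gamma_i(S,T)$ over the allowed final sets $T$. The distributions for different seed sets can be chosen independently, so boundedness gives $\sum_S\omega_i(S)\le2$.

In $\mathcal T(\mu)$, each node of $A\setminus S$ becomes active independently with probability $f_\mu(S)$. Coupling these nodes one at a time gives

$$|\Psi_i(\mathcal T(\mu_b))-\Psi_i(\mathcal T(\mu_1))|\le n\sum_S\omega_i(S)\,|f_{\mu_b}(S)-f_{\mu_1}(S)|.$$

Take $t=\lceil\log_2(n^2D/\varepsilon)\rceil$ in the construction of Section A.2. By Lemma 3 applied to $\mathbb I\{R\cap S\ne\emptyset\}$, the right side has expectation at most $2n2^{-t}$. Its sum over $b$ and $i$ has expectation at most $2nBD2^{-t}\le\varepsilon$.

For some placement, the adversary can therefore report $\Psi(\mathcal T(\mu_1))$ on all $B$ instances. Apply Lemma 2 and Fact 1. ∎

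## Appendix B. Analysis of the Selection Rules

Fix a submodular instance and an optimal seed set $O$. For $|U|\ge k$, let $a(U)$ be the expected spread of a uniform $k$-subset of $U$. Let $F_U(p)=\mathbb E[\sigma(X_U(p))]$.

**Lemma 5 (Random Seed Sets).**

(a) $F_U'(p)=\sum_{u\in U}g_u^U(p)$. Each $g_u^U(p)$ is nonnegative, and is nonincreasing in both $p$ and $U$. In particular, $F_U(p)\ge pF_U'(p)$.

(b) $F_U(p)\le\max\{1,p|U|/k\}\,a(U)$ and $F_U'(p)\le|U|\,a(U)$.

(c) For $Y\subseteq U$, $\sigma(Y)\le F_U(p)+\sum_{u\in Y}g_u^U(p)$.

*Proof.* The identity in (a) follows by differentiating the multilinear extension of $\sigma$. The remaining claims in (a) follow from monotonicity, submodularity, and $F_U(0)=0$.

For (b), let $\bar\sigma(s)$ be the mean spread of a uniform $s$-subset of $U$, interpolated linearly between integers. This function is nondecreasing and concave, with $\bar\sigma(0)=0$. Jensen's inequality gives

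$$F_U(p)\le\bar\sigma(p|U|)\le\max\{1,p|U|/k\}\,\bar\sigma(k).$$

Also, $F_U'(p)\le F_U'(0)=|U|\bar\sigma(1)\le|U|\,a(U)$.

For (c), take expectations over $X=X_U(p)$ in

$$\sigma(Y)\le\sigma(X)+\sum_{u\in Y}\big(\sigma(X\cup\{u\})-\sigma(X\setminus\{u\})\big).\qquad∎$$

### B.1 Proof of Theorem 4

Let $\alpha=n^{1/4}$. Every $k$-set has ratio at most $n/k$. This proves the theorem if $\alpha<2$ or $U=V$. Assume otherwise, so that $\alpha k/2\le|U|\le\alpha k$.

Let $\tau$ be the smallest score in $U$, and put

$$p_*=\min\{4k,\alpha^2\}/\alpha^3\ \in[4\alpha^{-3},\alpha^{-1}].$$

For $u\notin U$, monotonicity of the marginal curve gives

$$\tau\ge\psi_u^{\mathrm{SR}}\ge2\big(\sqrt{p_*}-\alpha^{-3/2}\big)g_u(p_*)\ge\sqrt{p_*}\,g_u(p_*).$$

By subadditivity and Lemma 5(b,c),

$$\mathrm{OPT}_k\le\sigma(U)+\sigma(O\setminus U)\le\alpha\,a(U)+4\alpha\,a(V)+\frac{k\tau}{\sqrt{p_*}}.\tag{6}$$

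It remains to bound $\tau$. By Lemma 5(a),

$$|U|\tau\le J:=\int_{\alpha^{-3}}^{\alpha^{-1}}F_U'(p)\,\frac{dp}{\sqrt p}.$$

Since $F_U(1/\alpha)\le a(U)$, we have $J\le\alpha^{3/2}a(U)$.

For a second bound, split the integral at $1/|U|$. The part below that point is at most $2\sqrt{|U|}\,a(U)$, because $F_U'\le|U|\,a(U)$. The part above it is at most $\sqrt{|U|}\,F_U(1/\alpha)\le\sqrt{|U|}\,a(U)$. Together, the two bounds give

$$J\le\min\{\alpha^{3/2},3\sqrt{\alpha k}\}\,a(U)\le\tfrac32\alpha^2\sqrt{p_*}\,a(U).$$

As $k/|U|\le2/\alpha$, the last term of (6) is at most $3\alpha\,a(U)$. Therefore

$$\mathrm{OPT}_k\le4\alpha\big(a(U)+a(V)\big)=8\alpha\,\mathbb E[\sigma(S)].\qquad∎$$

### B.2 Proof of Theorem 5(a)

A node of largest SNI centrality achieves ratio $k$, by subadditivity.

For the other bound, start with $U_0=V$. For $j=0,\dots,\rho-1$, compute the Bayesian scores $g_u^{U_j}(p_j)$ for $u\in U_j$, where $p_j=\beta^{2j+1}k/n\le1$. Let $U_{j+1}$ consist of the $\lceil n/\beta^{2j+2}\rceil$ highest-scoring nodes of $U_j$. Finally, choose one of $U_0,\dots,U_\rho$ uniformly and return a uniform $k$-subset of it.

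Let $\tau_j$ be the smallest score retained in $U_{j+1}$. Lemma 5(a,b) gives

$$p_j|U_{j+1}|\,\tau_j\le F_{U_{j+1}}(p_j)\le\max\{1,p_j|U_{j+1}|/k\}\,a(U_{j+1}).$$

Since $p_j|U_{j+1}|\ge k/\beta$, it follows that $k\tau_j\le\beta\,a(U_{j+1})$. Also $p_j|U_j|\le2\beta k$, so Lemma 5(b,c) gives

$$\sigma\big(O\cap(U_j\setminus U_{j+1})\big)\le2\beta\,a(U_j)+\beta\,a(U_{j+1}).$$

Finally, $|U_\rho|=\lceil\beta k\rceil$ implies $\sigma(U_\rho)\le2\beta\,a(U_\rho)$. Summing these inequalities yields

$$\mathrm{OPT}_k\le3\beta\sum_{j=0}^\rho a(U_j)=3(\rho+1)\beta\,\mathbb E[\sigma(S)].\qquad∎$$

## Appendix C. Proof of Theorem 5(b)

Split $V$ into $N=\lfloor n/2\rfloor$ candidates $C$ and an audience $A$. Call $f:2^C\to[0,1]$ *admissible* if it is monotone and submodular with $f(\emptyset)=0$. Associate with $f$ the instance in which $S$ activates $S\cup A$ with probability $f(S\cap C)$, and otherwise activates only $S$. Its spread is

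$$|S\cap C|+\sum_{v\in A}\min\{1,\ \mathbb I\{v\in S\}+f(S\cap C)\},$$

which is monotone and submodular.

Every coordinate of a Bayesian summary is an affine function of $f$. We regard its linear part, and $f$ itself, as vectors indexed by the nonempty subsets of $C$.

**Room for corrections.** Define

$$z(S)=\frac{|S|}N-\frac{|S|^2}{4N^2}.$$

Its marginals are at least $1/(2N)$, its second differences equal $-1/(2N^2)$, and its maximum is $3/4$. Hence $z+e$ is admissible whenever $\|e\|_\infty\le1/(8N^2)$.

**Layered functions.** Put

$$t=\lceil\log_2(2\rho^2n^2D)\rceil,\qquad B=\lfloor\min\{k/t,\beta/3\}\rfloor.$$

We may assume $B\ge1$. We will choose sets $C\supseteq U_0\supseteq\dots\supseteq U_{\rho+1}$, with

$$|U_j|=(6B^2)^{\rho-j}Bk\quad(0\le j\le\rho),\qquad|U_{\rho+1}|=k.$$

This is possible because $|U_0|\le6^\rho n/3^{2\rho+1}\le N$. For $1\le j\le\rho+1$, define the admissible function

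$$f_j(S)=\min\left\{1,\ \frac{|S|}{Bk}+\sum_{i=1}^{j-1}\min\Big\{\frac1B,\frac{|S\cap(U_i\setminus U_{i+1})|}k\Big\}+\frac{|S\cap U_j|}k\right\}.$$

For $j\le\rho$, call $S$ *$j$-exceptional* if $|S|<Bk$ and $|S\cap U_j|>k/B$. On every other set, $f_{j+1}=f_j$, regardless of $U_{j+1}$.

Suppose that $U_j$ is chosen uniformly inside $U_{j-1}$. For a fixed $S$ with $|S|<Bk$, the mean of $|S\cap U_j|$ is at most $k/(6B)$. The Chernoff bound $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\,\mathbb E[Y]$ also holds for sampling without replacement [11]. Thus $S$ is $j$-exceptional with probability at most $2^{-k/B}\le2^{-t}$.

**Answering the procedure.** Fix $U_0$. At the start of round $j$, the sets $U_0,\dots,U_{j-1}$ and all earlier answers have been chosen. They determine the summary for round $j$.

Let $W_j$ be the span of the linear parts of all coordinates requested in rounds $1,\dots,j$. Its dimension is at most $\rho D$. By Auerbach's lemma, it has a basis $\gamma_1,\dots,\gamma_d$ with $\|\gamma_i\|_1=1$, in which every $\gamma\in W_j$ has coefficients of absolute value at most $\|\gamma\|_1$.

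By averaging, we can choose $U_j$ so that

$$\sum_i\ \sum_{S\ j\text{-exceptional}}|\gamma_i(S)|\le\delta:=\rho D2^{-t}.$$

For every later choice of $U_{j+1}$ and every $\gamma\in W_j$, this gives

$$|\langle\gamma,f_j-f_{j+1}\rangle|\le\delta\|\gamma\|_1.$$

Once $U_{j+1}$ is chosen, the Hahn–Banach theorem provides a vector $e_j$ with $\|e_j\|_\infty\le\delta$ such that $f_{j+1}+e_j-f_j$ is orthogonal to $W_j$.

Answer round $j$ according to

$$\hat f_j=\tfrac12\Big(f_j+z+\sum_{i<j}e_i\Big).$$

This function depends only on choices already made. It is admissible because $\rho\delta\le1/(8N^2)$. Moreover, $\hat f_{j+1}-\hat f_j$ is orthogonal to $W_j$, so $\hat f_{j+1}$ agrees with all answers through round $j$.

**The gap.** After round $\rho$, partition $U_\rho$ into $B$ sets of size $k$. Taking each in turn as $U_{\rho+1}$ gives $B$ admissible functions $\hat f_{\rho+1}$. The procedure has the same transcript on all of them.

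In each instance, $\hat f_{\rho+1}(U_{\rho+1})\ge1/2$, so $\mathrm{OPT}_k\ge n/4$.

For a fixed set of at most $k$ candidates, the average of $f_{\rho+1}$ is at most $(\rho+2)/B$. The term $z+\sum_ie_i$ is at most $2k/N\le2/B$. Every set of at most $k$ seeds therefore has average spread at most

$$k+\frac{n(\rho+4)}{2B}\le\frac{n(\rho+5)}{2B}.$$

Fact 1, applied to the transcript, gives ratio at least $B/(2\rho+10)$. Since $t=O(\log(\rho nD))$, this proves the theorem. ∎
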